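# MINIMAX ESTIMATION OF THE BEST $L^2$-APPROXIMATING STEP FUNCTION OF A SMOOTH MONOTONE DENSITY

Claude

*Autonomous unpublished manuscript*

Let $f$ be a density on $[0,1]$ that lies in a Hölder ball of order $s$ and whose derivative is bounded away from zero. We study estimation of the jump positions and altitudes of its best $L^2$-approximation with $d$ jumps, where $d$ may grow with the sample size $n$. For $s>3$ we find the exact order of the minimax risk for every $d$; a separation condition is needed only for finitely many $d$. This order grows until $d\asymp n^{1/(2s)}$ and then falls again. All jumps can be located to within a vanishing fraction of the cell width if and only if $d=o((n/\log n)^{s/(2s+1)})$. For $s=3$, under the separation condition, this is possible if and only if $d=o(n^{1/6})$, and for $2\le s<3$ the same holds up to a logarithmic factor. Thus the critical exponent jumps from $1/6$ to $3/7$ at three derivatives.

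*Keywords:* density estimation, step functions, free knots, minimax rates, split points

*Classification:* 62G07, 62C20, 41A15

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ with a common density $f$ on $[0,1]$, distribution function $F$ and empirical distribution function $F_n$. For
$$t\in\Delta_d:=\{0<t_1<\dots<t_d<1\},\qquad t_0:=0,\quad t_{d+1}:=1,$$
and $a\in\mathbb R^{d+1}$, let $f_{t,a}$ take the value $a_j$ on the cell $(t_j,t_{j+1}]$. Our target is the minimizer $(\tau,\alpha)$ of $\int_0^1(f-f_{t,a})^2$, that is, the ideal histogram with $d+1$ cells.

Ferger and Venz [9] proved that least squares estimates $(\tau,\alpha)$ consistently for fixed $d$. Kanazawa [11] had treated the analogous Hellinger problem. In regression with $d=1$, the least squares split point converges at the rate $n^{-1/3}$, see [1, 6]. However, a histogram of a smooth density needs a growing number of cells, typically of order $n^{1/3}$ [12]. This raises two questions. How accurately can any method estimate $(\tau,\alpha)$? And how many of the ideal cells can be learned from $n$ observations? We are not aware of published answers for growing $d$.

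Fix $s\ge2$ and $L\ge2$, and let $m$ be the largest integer less than $s$. Let $\|f\|_s$ be the maximum of $\|f^{(k)}\|_\infty$, $0\le k\le m$, and of the Hölder constant of order $s-m$ of $f^{(m)}$. Define
$$\mathcal G:=\{f:\ \|f\|_s\le L,\ f'\ge1/L\},\qquad \mathcal F:=\{f\in\mathcal G:\ f\text{ is a density}\}.$$
Decreasing densities are covered by reflection. We show that for $s>3$ and $d\ge d_0(s,L)$ the minimax risk over $\mathcal F$, in the maximum norm, has the order
$$d^2(nd)^{-s/(2s+1)}\quad\text{if } d\le n^{1/(2s)},\qquad\qquad d^{2-s}+\Big(\frac{\log n}{n}\Big)^{s/(2s+1)}\quad\text{otherwise}.$$
In particular, $n^{1/3}$ ideal cells can be recovered. For $2\le s\le3$ no method recovers $n^{1/6}$ cells uniformly, even if the minimizer is known to be well separated.

The reason is a resonance. The jump positions satisfy $f(\tau_j)=(\alpha_{j-1}+\alpha_j)/2$. A ripple of height $a$ whose period is the cell width changes the left-hand sides but not the cell means. The $d$ equations form a discrete boundary value problem of second order, so the jumps move by about $d^2a$. Smoothness permits $a\approx d^{-s}$, and the data cannot detect $a\approx n^{-1/2}$. Both $d^{2-s}$ and $d^2n^{-1/2}$ reach the cell width $1/d$ precisely when $s\le3$ and $d\ge n^{1/6}$. Most of the work lies in showing that for $s>3$ no perturbation does more harm than such ripples and local bumps.

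Section 2 introduces the separation condition and two estimators, and Section 3 states the main results. Section 4 proves a deterministic stability theorem for the jump positions. Sections 5 and 6 contain the upper and the lower bounds. Related work is discussed in the remarks at the end.

## 2. THE BEST APPROXIMATION AND TWO ESTIMATORS

Put $N:=d+1$, $h:=1/N$, $\ell_j:=t_{j+1}-t_j$ and $\nabla x_j:=x_{j+1}-x_j$. For $z\in\mathbb R^d$ we set $z_0=z_N=0$ and
$$|z|_E:=\Big(N\sum_{j=0}^d(\nabla z_j)^2\Big)^{1/2},\qquad\text{so that}\qquad |z|_\infty\le\sum_j|\nabla z_j|\le|z|_E. \tag{1}$$
The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$, $d$ or $f$. They may depend on $s$, $L$, and on the number $\kappa$ and the kernel $K$ fixed below.

For an interval $[u,v]$ of length $\ell$ on which $f$ has mean $\bar f$, define
$$W(u,v):=\int_u^v(f-\bar f)^2,\qquad p:=\bar f-f(u),\qquad q:=f(v)-\bar f.$$
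Then
$$p=\ell\int_0^1(1-x)f'(u+x\ell)\,dx,\qquad q=\ell\int_0^1xf'(u+x\ell)\,dx, \tag{2}$$
$$\partial_u\bar f=p/\ell,\quad \partial_v\bar f=q/\ell,\quad W_u=-p^2,\quad W_v=q^2,\quad W_{uv}=-2pq/\ell. \tag{3}$$
An index $j$ refers to the cell $[t_j,t_{j+1}]$. For given $t$ the optimal levels are the cell means
$$a_j(t)=\int_0^1f\big((1-x)t_j+xt_{j+1}\big)\,dx. \tag{4}$$
As in [9, Proposition 2.1], $\alpha=a(\tau)$, and $\tau$ minimizes
$$D(t):=\sum_{j=0}^dW(t_j,t_{j+1})=\int_0^1f^2-M(t)^2,\qquad M(t)^2:=\sum_{j=0}^d\frac{\{F(t_{j+1})-F(t_j)\}^2}{\ell_j}.$$
By (3), $\partial_jD=q_{j-1}^2-p_j^2$. Hessians will be computed from the following identity for a $C^2$ function $V(u,v)$:
$$V_{uu}z^2+2V_{uv}z\bar z+V_{vv}\bar z^2=-V_{uv}(\bar z-z)^2+(V_{uu}+V_{uv})z^2+(V_{vv}+V_{uv})\bar z^2. \tag{5}$$
Let $A:=L^2e^{L^2}$ and
$$T:=\{t\in\Delta_d:\ h/A\le\ell_j\le Ah\ \text{ for all }j\}.$$

**Lemma 2.1.** Let $f\in\mathcal G$. Then $D$ has a minimizer in $\Delta_d$. A point $t$ is stationary if and only if
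$$q_{j-1}=p_j,\qquad 1\le j\le d, \tag{6}$$
and every stationary point lies in $T$.

*Proof.* $D$ extends continuously to the closure of $\Delta_d$. A boundary point has fewer than $N$ nonempty cells. Splitting one of them lowers $D$, because $f$ is strictly increasing. So the minimum is attained in $\Delta_d$.

By (2), $p,q\in[\ell/(2L),L\ell/2]$, which gives (6). Since $\log f'$ is $L^2$-Lipschitz, (2) also gives $|\log(q/p)|\le L^2\ell$. At a stationary point it follows that $p_j/p_i\le e^{L^2}$, and hence $\ell_j/\ell_i\le A$, for all $i,j$. □

We call $f\in\mathcal G$ *$\kappa$-separated* if $D$ has a minimizer $\tau$ with
$$D(t)-D(\tau)\ge\kappa h^2|t-\tau|_E^2\qquad\text{for all }t\in T. \tag{7}$$
This is a quantitative form of the assumptions in [9], and it implies uniqueness by Lemma 2.1. The factor $h^2$ is the natural one: for $f'\equiv1$ one has $D=\sum\ell_j^3/12$, and (7) holds with $\kappa=1/6$.

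Proposition 4.3 and Lemma 6.1 provide a constant $\kappa_0(s,L)>0$. We fix any $\kappa\in(0,\kappa_0]$ and write $\mathcal F_d$ for the set of $\kappa$-separated members of $\mathcal F$.

**The smoothed least squares estimator.** Let $K$ be a bounded function supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,m+1$. For $0\le w\le h/A$ put
$$F_{n,w}(y):=\int K(x)F_n(y-wx)\,dx,\qquad h/A\le y\le1-h/A,$$
together with $F_{n,w}(0):=0$ and $F_{n,w}(1):=1$. Define $M_{n,w}$ like $M$, with $F_{n,w}$ in place of $F$. Let $\tau_{n,w}\in T$ maximize $M_{n,w}^2$ over $T$ up to an error of $1/n$. Let $\alpha_{n,w}$ consist of the difference quotients of $F_{n,w}$ over the resulting cells. For $w=0$ this is the estimator of [9], restricted to $T$.

**The plug-in estimator.** Put $b:=(\log n/n)^{1/(2s+1)}$. Let $f_n^\circ$ be the empirical $L^2$-projection onto the piecewise polynomials of degree $m$ on $\lceil1/b\rceil$ equal intervals. Fix a finite $b^s$-net of $\mathcal F$ in the supremum norm, and let $\tilde f_n$ be a point of the net closest to $f_n^\circ$. The plug-in estimator is a best approximation of $\tilde f_n$.

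## 3. MINIMAX RATES

Define
$$R(n,d):=\inf_{(\hat\tau,\hat\alpha)}\ \sup_{f\in\mathcal F_d}\mathbb E_f\max\{|\hat\tau-\tau|_\infty,|\hat\alpha-\alpha|_\infty\},$$
where the infimum is over all estimators. Further let
$$w_1:=(nN)^{-1/(2s+1)},\qquad U_1:=N^2(nN)^{-s/(2s+1)},\qquad U_2:=Nn^{-1/3}.$$
Throughout, $n$ exceeds a sufficiently large constant $n_0$.

**Theorem 3.1.** Let $s>3$. There is $d_0=d_0(s,L)$ such that $\mathcal F_d=\mathcal F$ for all $d\ge d_0$. For every $d\ge1$,
$$R(n,d)\asymp\begin{cases}U_1,& N\le n^{1/(2s)},\\[2pt] N^{2-s}+(\log n/n)^{s/(2s+1)},& N>n^{1/(2s)}.\end{cases}$$
The first rate is attained by the smoothed least squares estimator with $w=w_1/A$, and the second by the plug-in estimator.

**Theorem 3.2.** Let $2\le s\le3$. If $N\le n^{1/6}$, then
$$\min\{U_1,U_2\}\lesssim R(n,d)\lesssim\min\{U_1,\,U_2\log(eN)\}.$$
If $N>n^{1/6}$, then $R(n,d)\gtrsim1/N$.

Note that $U_1\le U_2$ if and only if $N\le n^{(s-1)/(3s+3)}$. In that range Theorem 3.2 is sharp, and for $s=3$ the range is all of $N\le n^{1/6}$. For fixed $d$ both theorems give the rate $n^{-s/(2s+1)}$, which is faster than the cube root.

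Every lower bound $r$ above will be proved in the stronger form
$$\inf_{\hat\tau}\sup_{f\in\mathcal F_d}\mathbb P_f\big(|\hat\tau-\tau|_\infty\ge cr\big)\ge c. \tag{8}$$
We say that the cells are *recoverable* along $d=d_n$ if some estimator satisfies $N|\hat\tau-\tau|_\infty\to0$ in probability, uniformly over $\mathcal F_d$.

**Corollary 3.3.**

1. For $s>3$ the cells are recoverable if and only if $d_n=o\big((n/\log n)^{s/(2s+1)}\big)$.
2. For $s=3$ they are recoverable if and only if $d_n=o(n^{1/6})$.
3. For $2\le s<3$ they are recoverable if $d_n=o(n^{1/6}/\sqrt{\log n})$, and only if $d_n=o(n^{1/6})$.

The proofs are completed in Section 6.

## 4. UNIQUENESS AND STABILITY OF THE JUMP POSITIONS

In this section $s>3$ and $\sigma:=\min\{s,4\}$. Nothing is random here.

**Theorem 4.1.** There is $d_0=d_0(s,L)$ such that for $d\ge d_0$ every $f\in\mathcal G$ has a unique minimizer $\tau(f)$, and
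$$|\tau(f)-\tau(\tilde f)|_\infty\lesssim\|f-\tilde f\|_\infty+h^{s-2}\|f-\tilde f\|_s,\qquad f,\tilde f\in\mathcal G.$$

Inverting the Hessian crudely would put a factor $N^2$ in front of the supremum norm. We avoid this in two steps. First we pass to coordinates in which $D$ is strongly convex. Then we sum by parts twice against the Green function of the Hessian.

Let
$$\psi:=(f')^{-2/3},\qquad Y(x):=\int_0^x\frac{d\xi}{\psi(\xi)},\qquad P:=p\,f'(u)^{-1/3},\qquad Q:=q\,f'(v)^{-1/3},$$
and let $\mathcal T:=\psi(u)\partial_u+\psi(v)\partial_v$.

**Lemma 4.2.** Let $f\in\mathcal G$ and $\mu:=(u+v)/2$. Then $\mathcal TP$ and $\mathcal TQ$ are $O(\ell^{\sigma-1})$, and both $2P$ and $2Q$ equal $\ell/\psi(\mu)+O(\ell^3)$.

*Proof.* Replacing $f(x)$ by $-f(1-x)$ interchanges $P$ and $Q$, so it suffices to treat $P$. Put
$$\gamma_1:=\frac{f''(u)}{f'(u)},\quad\gamma_2:=\frac{f'''(u)}{f'(u)},\quad\bar p:=\frac{p}{\ell f'(u)},\quad\bar q:=\frac{q}{\ell f'(u)},\quad\rho:=\frac{f'(v)}{f'(u)}.$$
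By (3), $\partial_up=p/\ell-f'(u)$ and $\partial_vp=q/\ell$. Therefore
$$\mathcal TP=\bar p\,(1-\gamma_1\ell/3)+\rho^{-2/3}\bar q-1.$$
Up to errors $O(\ell^{\sigma-1})$, Taylor's formula and (2) give
$$\bar p=\tfrac12+\tfrac16\gamma_1\ell+\tfrac1{24}\gamma_2\ell^2,\qquad \bar q=\tfrac12+\tfrac13\gamma_1\ell+\tfrac18\gamma_2\ell^2,$$
$$\rho^{-2/3}=1-\tfrac23\gamma_1\ell+\big(\tfrac59\gamma_1^2-\tfrac13\gamma_2\big)\ell^2.$$
To the same accuracy,
$$\bar p\,(1-\gamma_1\ell/3)=\tfrac12+\big(\tfrac1{24}\gamma_2-\tfrac1{18}\gamma_1^2\big)\ell^2,\qquad \rho^{-2/3}\bar q=\tfrac12-\big(\tfrac1{24}\gamma_2-\tfrac1{18}\gamma_1^2\big)\ell^2 .$$
This proves the first claim. For the second, both $2P$ and $\ell/\psi(\mu)$ equal $\ell f'(u)^{2/3}(1+\gamma_1\ell/3)+O(\ell^3)$. □

**Proposition 4.3.** There are $d_0$ and $\kappa_0>0$, depending only on $s$ and $L$, such that the following holds for $d\ge d_0$ and $f\in\mathcal G$. The function $D$ has exactly one stationary point, and $f$ is $\kappa_0$-separated. For $t\in T$, the Hessian $H$ of $D$ in the coordinates $y_j=Y(t_j)$ satisfies
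$$z^\top Hz=\sum_{j=0}^dc_j(\nabla z_j)^2+\sum_{j=1}^dV_jz_j^2\ \gtrsim\ h^2|z|_E^2, \tag{9}$$
where $c_j=2p_jq_j\psi(t_j)\psi(t_{j+1})/\ell_j\asymp h$ and $|V_j|\lesssim h^\sigma$.

*Proof.* The image of $T$ is contained in the convex set
$$T':=\{y:\ L^{-2/3}h/A\le\nabla y_j\le L^{2/3}Ah\ \text{ for all } j\},$$
on which all $\ell_j\asymp h$.

In the new coordinates the first partial derivatives of $W$ are $-P^2$ and $Q^2$, the mixed derivative is $-2pq\psi(u)\psi(v)/\ell$, and $\mathcal T$ is the sum of the two partial derivative operators. Thus the last two coefficients in (5) are $-\mathcal T(P^2)$ and $\mathcal T(Q^2)$. Both are $O(\ell^\sigma)$ by Lemma 4.2. This gives the identity in (9) on $T'$. By (1),
$$z^\top Hz\ge(c-Ch^{\sigma-3})\,h^2|z|_E^2 .$$
Since $\sigma>3$, the inequality in (9) holds on $T'$ for large $d$.

By Lemma 2.1 there is therefore exactly one stationary point $\tau$. Moreover $D(t)-D(\tau)\gtrsim h^2|z|_E^2$ for $t\in T$, where $z_j:=Y(t_j)-Y(\tau_j)$. Finally, $t_j-\tau_j=\xi_jz_j$ with
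$$\xi_j:=\int_0^1(Y^{-1})'\big(Y(\tau_j)+\lambda z_j\big)\,d\lambda .$$
Here $|\xi_j|\lesssim1$ and $|\nabla\xi_j|\lesssim h$, so $|t-\tau|_E\lesssim|z|_E$. This gives (7). □

Call a sequence $x$, indexed by consecutive integers in $\{0,\dots,N\}$, *tame* if
$$|x_j|\lesssim1,\qquad|\nabla x_j|\lesssim h,\qquad\sum_j|\nabla^2x_j|\lesssim h.$$
Shifts, sums and products of tame sequences are tame. So is the image of a tame sequence under a function with bounded $C^2$-norm, and so is every sequence with $|\nabla x_j|\lesssim h^2$ and $|x_j|\lesssim 1$. We also write $\operatorname{var}(y):=\max_j|y_j|+\sum_j|\nabla y_j|$, which is submultiplicative.

The quantities $p_j,q_j$ are linear in $f$. We write $p_j(g),q_j(g)$ for their values at another function $g$.

**Lemma 4.4.** Let $t\in T$ be such that $(\ell_j/h)$ is tame, and let $x$ be tame with $x_0=x_N=0$. Then for every $g$ with $\|g\|_s<\infty$,
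$$\Big|\sum_{j=1}^dx_j\{q_{j-1}(g)-p_j(g)\}\Big|\lesssim h\eta,\qquad\eta:=\|g\|_\infty+h^{s-2}\|g\|_s.$$

*Proof.* Taylor expansion on intervals of length $h$ and the equivalence of norms on polynomials give the standard interpolation bound
$$h^k\|g^{(k)}\|_\infty\lesssim\|g\|_\infty+h^s\|g\|_s\le\eta,\qquad0\le k\le m. \tag{10}$$
Consider polynomials $\pi$ of degree at most $m$. The functionals $\pi\mapsto\pi^{(k)}(1)-\pi^{(k)}(0)$, $0\le k<m$, are triangular on the monomials. So they form a basis of the functionals that vanish on constants.

Put $\delta_j^k:=g^{(k)}(t_{j+1})-g^{(k)}(t_j)$. Rescaling and Taylor's formula give constants $\pi_k,\chi_k,\theta_{ki}$ such that, up to errors $O(h^s\|g\|_s)$,
$$p_j(g)=\sum_{k<m}\pi_k\ell_j^k\delta_j^k,\qquad q_j(g)=\sum_{k<m}\chi_k\ell_j^k\delta_j^k,\qquad \ell_j^kg^{(k)}(t_j)=\sum_{i<m}\theta_{ki}\ell_j^i\delta_j^i, \tag{11}$$
the last for $1\le k<m$. Testing with a linear function shows $\pi_0=\chi_0=1/2$.

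For any sequence $y$, summation by parts and (10) give the first of the bounds
$$\Big|\sum_jy_j\ell_j^i\delta_j^i\Big|\lesssim\operatorname{var}(y)\,\eta,\qquad\Big|\sum_jy_j\ell_j^kg^{(k)}(t_j)\Big|\lesssim\operatorname{var}(y)\,\eta, \tag{12}$$
where $0\le i<m$ and $1\le k<m$. The second follows from the first and the last expansion in (11), because $Nh^s\|g\|_s\le h\eta$.

The sum to be estimated equals $\sum_{j=0}^d\{x_{j+1}q_j(g)-x_jp_j(g)\}$. By (11) this is
$$\sum_{k<m}h^k\sum_{j=0}^dy_j^{(k)}\delta_j^k+O(h\eta),\qquad y_j^{(k)}:=(\chi_kx_{j+1}-\pi_kx_j)(\ell_j/h)^k.$$
For $k=0$ we have $y^{(0)}=\nabla x/2$, so $\operatorname{var}(y^{(0)})\lesssim h$. By (12) this term is $O(h\eta)$.

For $k\ge1$ the sequence $y^{(k)}$ is tame, and its first and last entries are $O(h)$. Sum by parts. By (10) the boundary terms are $O(h\eta)$. What remains is
$$-\sum_{j=1}^d\tilde y_j\,\ell_j^kg^{(k)}(t_j),\qquad\tilde y_j:=\nabla y^{(k)}_{j-1}\,(h/\ell_j)^k.$$
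Since $\operatorname{var}(\tilde y)\lesssim h$, the second bound in (12) finishes the proof. □

*Proof of Theorem 4.1.* Put $g:=\tilde f-f$. The functions $f+\lambda g$, $0\le\lambda\le1$, lie in $\mathcal G$. By Proposition 4.3 and the implicit function theorem, $\tau(f+\lambda g)$ is continuously differentiable in $\lambda$. It suffices to show that its derivative satisfies $|\dot\tau|_\infty\lesssim\eta$. Fix $\lambda$, write $f$ for $f+\lambda g$, and evaluate all quantities at $\tau=\tau(f)$.

*Step 1: the cells vary slowly.* Put $P_N:=Q_d$. By (6), $Q_j=P_{j+1}$ for $0\le j\le d$. Lemma 4.2 then gives $|\nabla P_j|\lesssim h^3$, so $(P_j/h)$ is tame. It also gives
$$\ell_j=2P_j\psi(\mu_j)+O(h^3).$$
From this we first obtain $|\nabla\ell_j|\lesssim h^2$, so that $(\tau_j)$ and $(\mu_j)$ are tame. Since $\psi$ has bounded $C^2$-norm, the same formula now shows that $(\ell_j/h)$ is tame.

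Put $\omega_j:=2P_jf'(\tau_j)^{-1/3}$. Then $c_j=\omega_j\omega_{j+1}/(2\ell_j)$, so $(\omega_j/h)$ and $(h/c_j)$ are tame.

*Step 2: the Green function.* Fix $i$ and let $G$ be the $i$th column of $H^{-1}$. By (9) and (1), $h^2|G|_E^2\lesssim G_i\le|G|_E$. Hence $|G|_\infty\lesssim N^2$. The defining equations read
$$c_j\nabla G_j-c_{j-1}\nabla G_{j-1}=V_jG_j-\mathbf 1_{\{j=i\}}.$$
So the sum of the absolute increments of $(c_j\nabla G_j)$ is at most $1+Ch^{\sigma-3}\lesssim1$. Since $\sum_j\nabla G_j=0$, this sequence takes a nonnegative and a nonpositive value. Thus $\operatorname{var}(c\nabla G)\lesssim1$. Multiplying by the tame sequence $(h/c_j)$ gives $\operatorname{var}(h^2\nabla G)\lesssim h$. Therefore $h^2G$ is tame.

*Step 3: conclusion.* Differentiate the equations $q_{j-1}^2-p_j^2=0$ in $\lambda$ and put $z_j:=\dot\tau_j/\psi(\tau_j)$. At a stationary point the Hessian transforms as a quadratic form, and $\omega_j=2p_j\psi(\tau_j)$. Hence
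$$(Hz)_j=-\omega_j\{q_{j-1}(g)-p_j(g)\}.$$
It follows that
$$z_i=-N\sum_{j=1}^dx_j\{q_{j-1}(g)-p_j(g)\},\qquad x_j:=(h^2G_j)(\omega_j/h).$$
The sequence $x$ is tame and $x_0=x_N=0$. Lemma 4.4 yields $|z_i|\lesssim\eta$. □

## 5. UPPER BOUNDS

**Proposition 5.1.** For $s>3$ and $d\ge d_0$, the risk of the plug-in estimator over $\mathcal F$ is $O(h^{s-2}+b^s)$.

*Proof.* The bias of $f_n^\circ$ is $O(b^s)$ by Taylor's formula. Bernstein's inequality and a union bound over its $O(1/b)$ coefficients give
$$\mathbb E\|f_n^\circ-\mathbb Ef_n^\circ\|_\infty\lesssim\sqrt{\log n/(nb)}=b^s.$$
Since $\|\tilde f_n-f\|_\infty\le2\|f_n^\circ-f\|_\infty+b^s$, we get $\mathbb E\|\tilde f_n-f\|_\infty\lesssim b^s$. Also $\|\tilde f_n-f\|_s\le2L$. So Theorem 4.1 bounds the error of the positions. By (4), the error of the altitudes is at most $\|\tilde f_n-f\|_\infty+L|\tau(\tilde f_n)-\tau(f)|_\infty$. □

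**Proposition 5.2.** Let $s\ge2$. The risk of $(\tau_{n,w},\alpha_{n,w})$ over $\mathcal F_d$ is $O(U)$ in each of the following cases:

- (a) $N\le n^{1/(2s)}$, $w=w_1/A$ and $U=U_1$;
- (b) $N\le n^{1/6}$, $w=0$ and $U=U_2\log(eN)$.

In case (a) we have $w\le h/A$ and $U\asymp N^2w^s\asymp N^2(nNw)^{-1/2}$. In both cases
$$N^2(n^{-1/2}+w^s)\lesssim U. \tag{13}$$

The proof needs one maximal inequality. Write $F_{n,w}(y)=n^{-1}\sum_ik(y-X_i)$, where $k(y)=\int_{-\infty}^{y/w}K$ for $w>0$ and $k(y)=\mathbf 1_{\{y\ge0\}}$ for $w=0$. Let $\beta_j(t):=a_j(t)-a_{j-1}(t)$, and note that $|\beta_j(\tau)|\lesssim h$. Define
$$g_t(x):=\sum_{j=1}^d\beta_j(\tau)\{k(t_j-x)-k(\tau_j-x)\},\qquad\nu_n(g):=\frac1n\sum_{i=1}^ng(X_i)-\int gf,$$
and $T_r:=\{t\in T:|t-\tau|_E\le r\}$.

**Lemma 5.3.** In both cases, for all $r\ge U$,
$$\Big(\mathbb E\sup_{t\in T_r}\nu_n(g_t)^2\Big)^{1/2}\lesssim h^2Ur.$$

*Proof.* We use the following form of [17, Lemma 3.4.2]. If all functions $g$ in a class satisfy $\int g^2f<\delta^2$ and $\|g\|_\infty\le B$, then
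$$\mathbb E\sup_g\sqrt n\,|\nu_n(g)|\lesssim J\Big(1+\frac{JB}{\delta^2\sqrt n}\Big),\qquad J:=\int_0^\delta\sqrt{1+\log N_{[\,]}(x)}\,dx. \tag{14}$$
Here $N_{[\,]}$ is the bracketing number in $L^2(f)$.

If $t\in T$ and $|t'-t|_\infty\le\varepsilon$, then $|g_{t'}-g_t|\le\Gamma_{t,\varepsilon}$, where
$$\Gamma_{t,\varepsilon}(x):=\frac{Ch\varepsilon}{\varepsilon+w}\,\#\{j:|x-t_j|\le\varepsilon+w\}.$$
The count is at most $1+2A(\varepsilon+w)/h$, and its integral is at most $2N(\varepsilon+w)$. Hence
$$\|\Gamma_{t,\varepsilon}\|_\infty\lesssim\varepsilon\Big(1+\frac h{\varepsilon+w}\Big),\qquad\int\Gamma_{t,\varepsilon}^2f\lesssim\varepsilon^2\Big(1+\frac h{\varepsilon+w}\Big). \tag{15}$$
In particular, $\Gamma_{\tau,r}$ is an envelope of $\{g_t:t\in T_r\}$.

For $\varepsilon\le r$, the logarithm of the number of $|\cdot|_\infty$-balls of radius $\varepsilon$, centered in $T_r$, needed to cover $T_r$ is
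$$\lesssim\min\{r/\varepsilon,\ N\log(er/\varepsilon)\}. \tag{16}$$
The second bound is the one for a cube. The first follows by linear interpolation from the theorem of Birman and Solomjak [4]: the set $\{z:z(0)=0,\ \int_0^1z'^2\le r^2\}$ has $\varepsilon$-entropy $O(r/\varepsilon)$ in the supremum norm. Each ball with center $t$ gives the bracket $g_t\pm\Gamma_{t,\varepsilon}$.

In case (a) put $\theta^2:=h/w$, so that $1\le\theta^2\lesssim n$. By (15) we may take $\delta=C\theta r$ and $B=C\theta^2r$. Taking $\varepsilon=xr$ in (16) gives $\log N_{[\,]}(x\delta)\lesssim1/x$ for $0<x\le1$. So $J\lesssim\delta$, and the bound in (14) is $O(\delta)$.

In case (b) take $\delta=C\sqrt{r(r+h)}$ and $B=C(r+h)$. Taking $\varepsilon=x^2r$ gives
$$\log N_{[\,]}(x\delta)\lesssim\min\{x^{-2},N\log(e/x)\}.$$
Splitting the integral at $x=1/N$ shows $J\lesssim\delta\log(eN)$. Since $r\ge n^{-1/3}$, we have $JB/(\delta^2\sqrt n)\lesssim n^{-1/3}\log(eN)\lesssim1$. So the bound in (14) is $O(\delta\log(eN))$.

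Replacing $X_i$ by an independent copy $X_i'$ changes $\sup\sqrt n|\nu_n(g_t)|$ by at most $n^{-1/2}\{\Gamma_{\tau,r}(X_i)+\Gamma_{\tau,r}(X_i')\}$. By the Efron–Stein inequality [5, Theorem 3.1], the variance of this supremum is $O(\delta^2)$. Hence the same bounds hold for its $L^2$-norm.

It remains to divide by $\sqrt n$. In case (a), $\theta r/\sqrt n\asymp h^2Ur$. In case (b), both $r\log(eN)/\sqrt n$ and $\sqrt{hr}\log(eN)/\sqrt n$ are at most $h^2Ur$. The first uses $N\le n^{1/6}$, and the second uses $r\ge U$. □

*Proof of Proposition 5.2.* Let $Z:=F_{n,w}-F$, and let $\zeta$ be the supremum of $|Z|$ on $[h/A,1-h/A]$. On this interval the moment conditions on $K$ show that $\mathbb EZ=O(w^{s+1})$ and $(\mathbb EZ)'=O(w^s)$. The Dvoretzky–Kiefer–Wolfowitz inequality [13] then gives $\mathbb E\zeta\lesssim n^{-1/2}+w^s$.

Since $Z(0)=Z(1)=0$, summation by parts yields
$$M_{n,w}(t)^2-M(t)^2=-2\sum_{j=1}^d\beta_j(t)Z(t_j)+\sum_{j=0}^d\frac{\{Z(t_{j+1})-Z(t_j)\}^2}{\ell_j}. \tag{17}$$
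For $t\in T$ the last sum is $O(N^2\zeta^2)$.

Put $z:=t-\tau$. By (4),
$$a_j(t)-a_j(\tau)=\int_0^1\!\!\int_0^1f'(\xi_j)\{(1-x)z_j+xz_{j+1}\}\,dx\,d\lambda,$$
where $\xi_j:=(1-x)(\tau+\lambda z)_j+x(\tau+\lambda z)_{j+1}$. We have $|\nabla\xi_j|\le Ah$ because $T$ is convex, and $f'$ is Lipschitz. Therefore
$$\sum_j|\beta_j(t)-\beta_j(\tau)|\lesssim\sum_j|\nabla z_j|+|z|_\infty\lesssim|z|_E. \tag{18}$$
Moreover,
$$\sum_j\beta_j(\tau)\{Z(t_j)-Z(\tau_j)\}=\nu_n(g_t)+O(w^s|z|_E). \tag{19}$$

Now take $t=\tau_{n,w}$ and $\rho:=|z|_E$. Since $M_{n,w}(t)^2\ge M_{n,w}(\tau)^2-1/n$, the relations (7) and (17)–(19) give
$$h^2\rho^2\lesssim|\nu_n(g_t)|+(\zeta+w^s)\rho+N^2\zeta^2+1/n.$$
So at least one of the following holds:
$$\rho\lesssim N^2(\zeta+w^s+n^{-1/2})\qquad\text{or}\qquad h^2\rho^2\lesssim|\nu_n(g_t)|.$$
The first bound has expectation $O(U)$ by (13). By Lemma 5.3 and Markov's inequality, the second alternative occurs together with $2^iU<\rho\le2^{i+1}U$ with probability $O(4^{-i})$. Summing over $i\ge0$ gives $\mathbb E\rho\lesssim U$.

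Finally, $|\tau_{n,w}-\tau|_\infty\le\rho$ and $|\alpha_{n,w}-\alpha|_\infty\le L\rho+2AN\zeta$. □

## 6. LOWER BOUNDS AND PROOFS OF THE MAIN RESULTS

We use two standard facts [16, Theorems 2.2 and 2.5]. The bound (8) holds if $\mathcal F_d$ contains densities whose vectors $\tau$ are pairwise at distance $\gtrsim r$, and one of the following is true:

- there are two of them, and the Kullback–Leibler divergence of their $n$-fold products is $O(1)$;
- there are $k+1\ge3$ of them, and the divergences of all products from the first are at most $(\log k)/10$.

Let $f_*(x):=1/2+x$ and $t^0_j:=jh$. Fix an even function $\varphi\in C^\infty(\mathbb R)$, supported in $[-1/2,1/2]$, with $\int\varphi=0$ and $\varphi(x)=1-x^2$ for $|x|\le1/4$.

**Lemma 6.1.** There are $\varepsilon_0,\kappa_0>0$, depending only on $L$, with the following property. Let $\int g=0$, $\|g\|_s\le1/4$ and $\|g'\|_\infty\le\varepsilon_0h^2$. Then $f:=f_*+g$ belongs to $\mathcal F$ and is $\kappa_0$-separated. The Hessian form of $D$ in the coordinates $t$ is $\asymp h^2|z|_E^2$ everywhere on $T$.

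*Proof.* Clearly $f\in\mathcal F$. By (3),
$$W_{uu}+W_{uv}=2p\Big\{f'(u)-\frac{f(v)-f(u)}\ell\Big\},\qquad W_{vv}+W_{uv}=2q\Big\{f'(v)-\frac{f(v)-f(u)}\ell\Big\}. \tag{20}$$
On $T$ both expressions are $O(\varepsilon_0h^3)$, whereas $-W_{uv}\asymp h$. For small $\varepsilon_0$, (5) and (1) give the claim on the Hessian. Separation follows because $T$ is convex and contains every minimizer. □

**Proposition 6.2.** Let $s\ge2$ and $s_*:=\max\{s,3\}$. Then (8) holds with $r=\min\{U_1,U_2\}$ if $N\le n^{1/(2s_*)}$, and with $r=N^{2-s_*}$ otherwise.

*Proof.* For $0<w\le h$ and a small constant $\varepsilon>0$ put
$$a:=\varepsilon\min\{w^s,\ h^2w,\ (nNw)^{-1/2}\},\qquad g(x):=a\sum_{j=1}^d\varphi\Big(\frac{x-jh}w\Big).$$
Then $\|g\|_s\lesssim aw^{-s}\le\varepsilon$ and $\|g'\|_\infty\lesssim a/w\le\varepsilon h^2$. By Lemma 6.1, both $f_*$ and $f_*+g$ lie in $\mathcal F_d$. The divergence of their products is at most $n\int g^2/f_*\lesssim nNa^2w\le1$. The minimizer for $f_*$ is $t^0$.

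Now consider $f_*+g$ at $t^0$. Each half of each bump has integral zero, so the cell means are those of $f_*$. Thus $q_{j-1}=h/2+a$ and $p_j=h/2-a$, which gives $\partial_jD(t^0)=2ah$ for every $j$.

Let $z:=\tau(f_*+g)-t^0$, and let $\bar H$ be the average of the Hessian over the segment between these two points. Then $\bar Hz=-2ah\mathbf 1$. Use the Cauchy–Schwarz inequality with the vector $y_j:=\min\{jh,1-jh\}$, which satisfies $|y|_E\le1$ and $h\sum y_j\gtrsim1$. By Lemma 6.1,
$$2a|z|_\infty\ge-2ah\sum_jz_j=z^\top\bar Hz\ge\frac{(y^\top\bar Hz)^2}{y^\top\bar Hy}\gtrsim\frac{a^2}{h^2}.$$
So (8) holds with $r=N^2a$.

If $N\le n^{1/(2s_*)}$, choose $w:=\max\{w_1,Nn^{-1/3}\}$, which is at most $h$. The third term in the definition of $a$ is then the smallest, and $N^2a=\varepsilon\min\{U_1,U_2\}$. Otherwise choose $w:=h$. Since $h^{s_*}<n^{-1/2}$, this gives $a=\varepsilon h^{s_*}$. □

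**Proposition 6.3.** If $s>3$ and $h^{s-2}\le b^s$, then (8) holds with $r=b^s$.

*Proof.* The assumption gives $h/b\le b^{2/(s-2)}$. For large $n$ we may thus assume that $Ah\le b/16$ and $\mathcal F_d=\mathcal F$. For $1\le k\le1/b$ put
$$x_k:=(k-\tfrac12)b,\qquad f_k(x):=f_*(x)+\varepsilon b^s\varphi\Big(\frac{x-x_k}b\Big).$$
For small $\varepsilon$ these densities lie in $\mathcal F$. The divergences of their products are $O(\varepsilon^2nb^{2s+1})=O(\varepsilon^2\log n)$, whereas $\log(1/b)\asymp\log n$. So we fix a small $\varepsilon$, and it remains to prove that $|z|_\infty\gtrsim b^s$ for
$$z:=t-t',\qquad t:=\tau(f_k),\quad t':=\tau(f_l),\quad k\ne l.$$
We may suppose that $|z|_\infty\le b/16$.

Let $I:=\{j:|t_j-x_k|\le b/8\}$. For $j\in I$, the cells adjacent to $t_j$ and those adjacent to $t_j'$ lie within distance $b/4$ of $x_k$. There $f_l$ is linear, so (6) says that the two cells adjacent to $t_j'$ have equal length. On the same interval $f_k''=-2\gamma$ with $\gamma:=\varepsilon b^{s-2}$. By (2), equation (6) for $f_k$ becomes
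$$\tfrac12f_k'(t_j)(\ell_j-\ell_{j-1})=\tfrac13\gamma(\ell_j^2+\ell_{j-1}^2).$$
Consequently $z_{j+1}-2z_j+z_{j-1}\gtrsim b^{s-2}h^2$ for all $j\in I$.

The set $I$ contains a block $\{j_0-i,\dots,j_0+i\}$ with $i\gtrsim b/h$. Summing the last inequality twice gives
$$4|z|_\infty\ge z_{j_0+i}-2z_{j_0}+z_{j_0-i}\gtrsim i^2b^{s-2}h^2\gtrsim b^s.\qquad\square$$

*Proof of Theorem 3.1.* The first assertion is contained in Proposition 4.3. If $N\le n^{1/(2s)}$, then $U_1\le U_2$, and Propositions 5.2(a) and 6.2 give matching bounds. If $N>n^{1/(2s)}$, then $d\ge d_0$ for large $n$, and Proposition 5.1 gives the upper bound. The lower bound follows from Proposition 6.2 when $h^{s-2}>b^s$, and from Proposition 6.3 otherwise. □

*Proof of Theorem 3.2.* Here $n^{1/6}\le n^{1/(2s)}$, so for $N\le n^{1/6}$ both cases of Proposition 5.2 apply. The lower bounds are those of Proposition 6.2. □

*Proof of Corollary 3.3.* We have
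$$NU_1=(N^{5s+3}/n^s)^{1/(2s+1)},\qquad NU_2=(N^6/n)^{1/3}.$$
Let $s>3$. In the first range of Theorem 3.1, $NU_1\le n^{(3-s)/(2s)}\to0$. In the second range $N^{3-s}\to0$, so only the term $Nb^s$ matters. Together with (8), this proves part 1.

For $s=3$ we have $NU_1=(N^6/n)^{3/7}$. For $s<3$ the condition in part 3 gives $NU_2\log(eN)\to0$. This proves sufficiency in parts 2 and 3. If $s\le3$ and $N\gtrsim n^{1/6}$ along a subsequence, then $NU_1$ and $NU_2$ stay bounded away from zero along it. So (8) excludes recovery. □

**Remark 6.4.** For $s<3$ and large $d$, separation is not automatic, however small $\kappa$ is. Let
$$f_\lambda(x):=f_*(x)-\lambda\varepsilon h^s\sin(2\pi Nx),\qquad0\le\lambda\le1.$$
These densities lie in $\mathcal F$ for small $\varepsilon$, and $t^0$ is stationary for all of them. By (20) the Hessian form at $t^0$ is
$$\frac h2\sum_j(\nabla z_j)^2-4\pi\lambda\varepsilon h^s\sum_jz_j^2 .$$
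For $\lambda=1$ and large $d$ it is negative at $z_j=\sin(\pi jh)$. So the largest $\lambda$ for which $t^0$ is a minimizer is some $\lambda^*<1$. If $f_{\lambda^*}$ satisfied (7) for some $\kappa>0$, then $t^0$ would remain a minimizer for slightly larger $\lambda$, because the Hessian depends continuously on $\lambda$, uniformly on $T$. This is a contradiction.

**Remark 6.5.** Kanazawa [11, 12] works with the Hellinger distance. As shown in [9, Remark 3.9], his jump positions are those of the best $L^2$-approximation of $\sqrt f$. If $f\in\mathcal F$ and $f\ge1/L$, then $\sqrt f$ belongs to $\mathcal G$ with a larger $L$. Take the net of Section 2 inside this subclass. For $s>3$ and large $d$, Theorem 4.1 then shows that the Hellinger positions of $\tilde f_n$ have expected error $O(h^{s-2}+b^s)$. In particular, his order $d\asymp n^{1/3}$ is recoverable on this subclass.

**Remark 6.6.** Uniqueness of best free-knot approximations for large $d$ and sufficiently smooth $f$ goes back to Barrow, Chui, Smith and Ward [2] and to Chow [7]. The coordinate $Y$ is the classical one of free-knot asymptotics, see [3]. What Section 4 adds is the uniform bound (7) for every $s>3$ and the stability estimate of Theorem 4.1. The order $h^{s-2}$ in that estimate cannot be improved, by the construction in Proposition 6.2. Equation (6) defines a twist recursion, and three derivatives are also the critical regularity in Herman's theory of invariant curves of twist maps [10]. We use no result of that theory.

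**Remark 6.7.** Minimax bounds of cube-root order for a single classification threshold are due to Merkl and Mohammadi [14]. The scale $U_2=Nn^{-1/3}$ was suggested by the fluctuations of minimizing curves in a Brownian potential, studied by Otto, Palmieri and Wagner [15] and by Dembin, Elboim and Peled [8]. Near $\tau$ the least squares criterion resembles their energy. The proof of Proposition 5.2 does not rely on their results; it follows the usual peeling argument for M-estimators [17].

**Remark 6.8.** Several questions remain open. For $s<3$ and $n^{(s-1)/(3s+3)}<N\le n^{1/6}$, our upper and lower bounds differ by at most the factor $\log(eN)$. For $s\le3$ and $N>n^{1/6}$ we prove that recovery is impossible, but we do not determine the order of $R(n,d)$. The estimators use knowledge of $s$ and $L$, and densities with interior modes are not covered.
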